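\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\sNS}{s_{\mathrm{NS}}}
\newcommand{\sIS}{s_{\mathrm{IS}}}
\newcommand{\sC}{s_{\mathrm{C}}}

\begin{document}

\title{The Number of Coalition Sizes Needed for Stability in Neutrally Anonymous Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Number of Coalition Sizes Needed for Stability}
\institute{}
\maketitle

\begin{abstract}
In a \textit{neutrally anonymous hedonic game}, all $n$ players rank coalitions according to the same ranking of coalition sizes. We ask how many different sizes are needed, in the worst case, to partition these identical players in a stable way. We first show that the answer is two for individual stability (when $n\geq3$) and $\lfloor\log_2(n+1)\rfloor$ for core stability. Our main result is that the answer for Nash stability is $\Theta(\log n)$, and more precisely lies between $(1-o(1))\log_6n$ and $(2+o(1))\log_6n$. The lower bound follows from a construction that reproduces the equilibrium loads of any symmetric singleton congestion game in a neutrally anonymous game. The upper bound comes from a polynomial-time algorithm and improves on what potential maximization can guarantee. We also obtain an exact bound for strict rankings with a given number of peaks, and determine the order of growth for subset-neutral games with several types of players.
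\end{abstract}

\section{Introduction}

People with the same tastes do not always end up in the same circumstances. Students may agree completely on the merits of every possible size of a project team and still settle into teams of unequal sizes, simply because the best size does not divide the size of the class. One might expect this effect to be small, so that there is always a stable arrangement made of a standard team size and one or two exceptions. We investigate whether this is so: into how many different classes can stability force a population of identical players?

Hedonic games go back to Dr\`eze and Greenberg (1980), and their stability notions were developed by Banerjee et al.\ (2001) and Bogomolnaia and Jackson (2002). When players care only about the size of their coalition but rank the sizes differently, stable partitions may fail to exist; see also Ballester (2004) and Brandt et al.\ (2023). Suksompong (2015) introduced neutrally anonymous games, in which the ranking is common to all players. He obtained a Nash stable partition in such games by maximizing a potential, and a core stable partition by a greedy algorithm. Unequal coalitions of identical players are familiar from models with sequential bargaining and externalities, such as those of Bloch (1996) and Ray and Vohra (1999). To our knowledge, the number of sizes that stability requires in a hedonic game has not been studied.

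The closest earlier results come from integer programming. The exchange argument of Eisenbrand and Shmonin (2006) shows that some maximizer of Suksompong's potential uses at most $\log_2(n+1)$ sizes; see Shlyk (2026) for the corresponding bound on vertices of the integer partition polytope. Lower bounds on the support of integer solutions are also known (Aliev et al., 2018). They do not answer our question, since every \textit{local} maximizer of the potential is Nash stable.

In this paper, we show that Nash stability requires $\Theta(\log n)$ sizes in the worst case. For all $d\geq2$ and $n\geq d\cdot6^d$, we construct an $n$-player game in which every Nash stable partition consists of $d$ coalitions, no two of the same size. Conversely, we give an algorithm that finds, in any neutrally anonymous game, a Nash stable partition with at most $2\log_6n+O(\log\log n)$ sizes. For large $n$ this is less than $0.78\log_2n$, and hence below the integer programming bound. Our two bounds differ asymptotically by a factor of two, and we do not determine the leading constant. They nevertheless place Nash stability strictly between individual stability and core stability for large $n$, as these require exactly $2$ and $\lfloor\log_2(n+1)\rfloor$ sizes, respectively. We end with an extension to subset-neutral games.

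\section{Definitions and notation}

In this section, we recall the model and define the quantities that we study.

Let $N=\{1,\ldots,n\}$ be the set of players. A \textit{coalition} is a nonempty set of players, and a \textit{partition} divides $N$ into coalitions.

\begin{definition}
A \textit{neutrally anonymous game} is given by a function $f:\{1,\ldots,n\}\to\mathbb{R}$, where each member of a coalition $C$ has utility $f(|C|)$. The game is \textit{strict} if $f$ is injective.
\end{definition}

In a \textit{deviation}, one player leaves her coalition, either to join another coalition of the partition or to be alone. The deviation is \textit{profitable} if her utility strictly increases.

\begin{definition}
A partition is \textit{Nash stable} if it admits no profitable deviation. It is \textit{individually stable} if every profitable deviation strictly hurts some member of the coalition being joined. It is \textit{core stable} if there is no coalition whose members all strictly prefer it to their current coalitions.
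\end{definition}

Partitions of each kind exist in every neutrally anonymous game (Suksompong, 2015, Theorems 2 and 3). The potential that yields Nash stability takes the form
\[
\Phi(\pi)=\sum_{C\in\pi}F(|C|),\qquad\text{where }F(y)=f(1)+\cdots+f(y).
\]
A deviation changes $\Phi$ by exactly the gain of the deviating player.

\begin{definition}
Let $\sNS(n)$ be the least integer $d$ such that every neutrally anonymous game with $n$ players has a Nash stable partition with at most $d$ different coalition sizes. Define $\sIS(n)$ and $\sC(n)$ in the same way for individual stability and core stability.
\end{definition}

In a strict game, the number of sizes in a partition is also the number of different utilities that the players receive.

\section{Individual and core stability}

In this section, we compute $\sIS(n)$ and $\sC(n)$. Both arguments are short, and the answers serve as benchmarks for Nash stability.

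\begin{proposition}
For all $n\geq3$, we have $\sIS(n)=2$.
\end{proposition}

\begin{proof}
Let $p$ be the least size with $f(p)>f(p+1)$, or let $p=n$ if there is no such size. Form as many coalitions of size $p$ as possible, and put any remaining players in one further coalition. A coalition of size $p$ is hurt by a newcomer. Since $f$ is nondecreasing on $\{1,\ldots,p\}$, nobody gains by joining the smaller coalition or by being alone. The partition is therefore individually stable.

For the lower bound, let $f(n)<f(1)<f(2)<\cdots<f(n-1)$. A member of the grand coalition prefers to be alone. If all coalitions have the same size $k<n$, then $k+1\leq n-1$, and a move between two coalitions benefits both the mover and the coalition that she joins. \qed
\end{proof}

\begin{proposition}\label{prop:core}
For all $n\geq1$, we have $\sC(n)=\lfloor\log_2(n+1)\rfloor$.
\end{proposition}

\begin{proof}
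By Theorem 3 of Suksompong (2015), we obtain a core stable partition by repeatedly forming a coalition of the best size available to the remaining players, breaking ties in favor of larger sizes. If a size $k$ is first chosen when $r$ players remain, it continues to be chosen until $r'<k$ players remain. Then $r\geq k+r'$, so $r+1\geq2(r'+1)$. Hence at most $\log_2(n+1)$ sizes are used.

Conversely, let $d=\lfloor\log_2(n+1)\rfloor$ and $n_j=\lfloor(n+1)/2^j\rfloor-1$, so that $n_0=n$ and $n_d=0$. Put $k_j=n_{j-1}-n_j$ for $1\leq j\leq d$. Then $k_j>n_j$, and in particular $k_1>\cdots>k_d$. Rank $k_1,\ldots,k_d$ in this order, ahead of all other sizes. A core stable partition must contain a coalition of size $k_1$. The best size available to the other $n_1$ players is $k_2$, so the partition must also contain a coalition of that size. Continuing in this way, we find all $d$ sizes. \qed
\end{proof}

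The same sizes can be forced on the maximizers of the potential.

\begin{example}\label{ex:potential}
Choose $f$ so that $F(k_j)=(n+1)^{d-j}$ for $1\leq j\leq d$ and $F(y)=0$ for all other $y$. One coalition of size $k_j$ contributes more to $\Phi$ than any $n$ smaller coalitions. By induction on $j$, every maximizer of $\Phi$ has the sizes $k_1,\ldots,k_d$. Thus potential maximization cannot guarantee fewer than $\lfloor\log_2(n+1)\rfloor$ sizes.
\end{example}

\section{Games that force many sizes}

In this section, we prove the lower bound on $\sNS(n)$. We begin with games in which players choose among rooms that need not be alike. We then make the rooms identical, two groups at a time, without creating any new stable outcome.

\begin{definition}
A \textit{room game} has $t\geq0$ players and a finite nonempty set of rooms, which is divided into groups. Each room $\alpha$ has an integer capacity $c_\alpha\geq0$ and a payoff function $g_\alpha:\{1,\ldots,c_\alpha\}\to\mathbb{R}$, both depending only on its group. The total capacity $S=\sum_\alpha c_\alpha$ is at least $t$.

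A \textit{load vector} is an integer vector $x$ with $0\leq x_\alpha\leq c_\alpha$ and $\sum_\alpha x_\alpha=t$. It is \textit{stable} if $g_\alpha(x_\alpha)\geq g_\beta(x_\beta+1)$ for all distinct rooms $\alpha,\beta$ with $x_\alpha>0$ and $x_\beta<c_\beta$.
\end{definition}

Every load vector leaves $S-t$ places vacant. We call a room game \textit{reduced} if every capacity is at most $\min\{t,S-t\}$. We call it \textit{strict} if no two pairs consisting of a group and a load have the same payoff.

The following lemma is the main step of the construction.

\begin{lemma}\label{lem:merge}
Let $A$ and $B$ be two groups of a reduced room game, with $k$ and $m$ rooms and with capacities $c_A$ and $c_B$, respectively. Let $W\geq S+2$ be an integer, and put $b=W-c_B$. There is a reduced room game with $t+mb$ players such that:
\begin{itemize}
\item $A\cup B$ is a single group with capacity $W$, and all other groups are unchanged;
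\item up to permuting the rooms of $A\cup B$, its stable load vectors are exactly those obtained from stable load vectors of the old game by adding $b$ to the load of every room in $B$.
\end{itemize}
If the old game is strict, so is the new game.
\end{lemma}

\begin{proof}
Since the old game is reduced, we have
\[
c_A\leq t,\qquad b\geq t+2,\qquad W-c_A\geq S-t+2.
\]
Define the payoff function $h$ of the new group by $h(y)=g_A(y)$ for $1\leq y\leq c_A$ and $h(b+y)=g_B(y)$ for $1\leq y\leq c_B$. On $\{c_A+1,\ldots,b\}$, let $h$ be strictly increasing, with $h(y)$ below all old payoffs for $y\leq t+1$ and above all old payoffs for $y\geq t+2$. This preserves strictness. The least payoff in the new game is $h(c_A+1)$ and the greatest is $h(b)$.

Every load vector of the new game has
\begin{equation}\label{eq:count}
t+mb\ \text{ players}\qquad\text{and}\qquad(S-t)+k(W-c_A)\ \text{ vacancies}.
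\end{equation}
Both numbers are at least $W$, because $t\geq c_B$ and $S-t\geq c_A$. As $W$ is the largest capacity, the new game is reduced.

Call a room of $A\cup B$ \textit{lower} if its load is at most $c_A$, \textit{upper} if its load is at least $b$, and \textit{middle} otherwise. We claim that a stable load vector has no middle room. If two middle rooms have loads $z\leq z'$, then $h(z'+1)>h(z)$, contradicting stability. Suppose then that there is exactly one middle room, with load $z$.

If $z\leq t+1$, its occupants would gladly move to obtain any old payoff. Hence every other room is either full or a lower room with load $c_A$. Counting vacancies in (\ref{eq:count}) gives
\[
W-z\equiv S-t\pmod{W-c_A}.
\]
Both sides lie in $\{0,\ldots,W-c_A-1\}$, so $z=W-S+t\geq t+2$, a contradiction.

If $z\geq t+2$, every player who receives an old payoff would gladly enter the middle room. Hence every other room is either empty or an upper room with load $b$. Counting players in (\ref{eq:count}) gives $z\equiv t\pmod b$, which is impossible since $t<z<b$. This proves the claim.

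Now consider any load vector without middle rooms. By (\ref{eq:count}) and $t<b$, it has at most $m$ upper rooms. By (\ref{eq:count}) and $S-t<W-c_A$, it has at most $k$ lower rooms. Both bounds are therefore attained. After a permutation of $A\cup B$, the vector arises from an old load vector by adding $b$ on $B$. Every move available in the old vector is still available, with the same payoffs. Any additional move either leaves an upper room with load $b$, giving up the greatest payoff, or enters a lower room with load $c_A$, obtaining the least payoff. Neither is profitable. Thus the new vector is stable if and only if the old one is. \qed
\end{proof}

In a hedonic game, the number of coalitions is not fixed and there are no capacities. One more merge takes care of both differences.

\begin{lemma}\label{lem:close}
Consider a reduced room game with $t$ players and a single group, consisting of $m$ rooms of capacity $c$. For every integer $b\geq(m-1)c+2$, there is a neutrally anonymous game with $n=t+mb$ players in which a partition is Nash stable if and only if its coalition sizes are $b+x_1,\ldots,b+x_m$ for some stable load vector $x$. This game is strict if the room game is.
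\end{lemma}

\begin{proof}
Call the given group $B$, add a group $A$ of $n$ rooms of capacity $0$, and apply Lemma~\ref{lem:merge} with $W=b+c\geq mc+2$. We obtain a game with $n$ players and $n+m$ identical rooms, of capacity $W\leq n$ and with payoff function $h$. Let $f$ agree with $h$ on $\{1,\ldots,W\}$. On larger sizes, let $f$ be strictly decreasing and below all values of $h$.

A member of a coalition of size greater than $W$ prefers to be alone, so no Nash stable partition contains such a coalition. All other partitions correspond to load vectors. In them, a deviation to size $W+1$ is never profitable, and an empty room is always available to a player who wishes to be alone. Such a partition is therefore Nash stable exactly when its load vector is stable. The result follows from Lemma~\ref{lem:merge}. \qed
\end{proof}

Together, the two lemmas show that identical players can imitate any reduced room game.

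\begin{theorem}\label{thm:embed}
Consider a reduced room game with groups $1,\ldots,d$ of capacities $c_1,\ldots,c_d$, and let $j(\alpha)$ denote the group of room $\alpha$. There are a neutrally anonymous game and positive integers $o_1,\ldots,o_d$, with $o_j+c_j<o_{j+1}$ for $j<d$, such that a partition is Nash stable if and only if its multiset of coalition sizes is
\[
\{\,o_{j(\alpha)}+x_\alpha:\alpha\text{ is a room}\,\}
\]
for some stable load vector $x$. This game is strict if the room game is. If every group is a single room, it has at most $6^d(S+2)/4$ players.
\end{theorem}

\begin{proof}
Recursively merge the first $\lceil d/2\rceil$ groups into a group $A$ and the other $\lfloor d/2\rfloor$ groups into a group $B$, and then merge $A$ with $B$. Each merge is an application of Lemma~\ref{lem:merge} to the whole current game, with $W$ equal to the current total capacity plus $2$. Finally, apply Lemma~\ref{lem:close} with the least admissible $b$. Let $o_j$ be the sum of the shifts received by group $j$. The lemmas give the description of the Nash stable partitions and the claim about strictness. The inequalities $o_j+c_j<o_{j+1}$ hold because $c_A<b$ in every merge.

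Suppose that every group is a single room. A merge that creates a group of $e$ rooms multiplies the quantity $S+2$ by at most $e+1$. All merges together therefore multiply it by at most $M(d)$, where $M(1)=1$ and $M(e)=(e+1)M(\lceil e/2\rceil)M(\lfloor e/2\rfloor)$. Since
\[
(4\lceil e/2\rceil+2)(4\lfloor e/2\rfloor+2)\geq4e^2+8e\geq(e+1)(4e+2),
\]
induction gives
\begin{equation}\label{eq:M}
M(e)\leq\frac{6^e}{4e+2}.
\end{equation}
If the merged group has capacity $c$, the merged game has at most $dc$ players. The hedonic game then has at most $d(c+b)=d(dc+2)\leq dM(d)(S+2)\leq6^d(S+2)/4$ players. \qed
\end{proof}

In a symmetric singleton congestion game, a special case of the games of Rosenthal (1973), each of $t$ players chooses one of $d\geq2$ resources and receives a payoff depending on the resource and its load. This is a reduced room game in which every capacity is $t$. By Theorem~\ref{thm:embed}, the load vectors of its pure equilibria correspond bijectively to the Nash stable multisets of sizes in a neutrally anonymous game with at most $6^d(dt+2)/4$ players.

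At the other extreme, a room game with no players and all capacities $0$ is reduced and strict, and its only load vector is stable. Taking groups of $m_1,\ldots,m_d$ rooms shows that any pattern of equal and unequal coalitions can be forced.

\begin{corollary}
For any positive integers $m_1,\ldots,m_d$, there are a strict neutrally anonymous game and sizes $o_1<\cdots<o_d$ such that the Nash stable partitions are exactly those consisting of $m_j$ coalitions of size $o_j$ for each $j$.
\end{corollary}

\begin{example}
For $m_1=m_2=m_3=1$, the construction gives a game with $50$ players in which the sizes are ranked from best to worst as
\[
14,13,12,11,10,\quad20,19,18,16,15,17,\quad9,8,\ldots,1,\quad21,22,\ldots,50.
\]
A partition is Nash stable if and only if it has three coalitions, of sizes $14$, $16$, and $20$.
\end{example}

To obtain a lower bound for every large $n$, we use the freedom in the choice of $W$ and $b$.

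\begin{theorem}\label{thm:lower}
For all $d\geq2$ and $n\geq d\cdot6^d$, there is a strict neutrally anonymous game with $n$ players in which every Nash stable partition consists of $d$ coalitions of $d$ different sizes. Consequently,
\[
\sNS(n)\geq\log_6n-O(\log\log n).
\]
\end{theorem}

\begin{proof}
Start with no players and $d$ groups, each a single room of capacity $0$. Merge the first $d-1$ groups into a group $A$ as in Theorem~\ref{thm:embed}. By (\ref{eq:M}), the total capacity now satisfies $S+2\leq6^{d-1}/(2d-1)$. Let $t$ be the current number of players, and choose $W\in\{S+2,\ldots,S+d+1\}$ with $t+W\equiv n\pmod d$. Merging $A$ with the last room gives one group of $d$ rooms of capacity $W$, with $t'=t+W\leq dW$ players. Up to permutation, this game has a unique stable load vector, and its entries are distinct. Moreover,
\[
d(dW+2)\leq\frac{d^2\,6^{d-1}}{2d-1}+d^2(d-1)+2d\leq d\cdot6^{d-1}+d^3\leq d\cdot6^d\leq n.
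\]
Hence $b=(n-t')/d$ is an integer with $b\geq(d-1)W+2$, and Lemma~\ref{lem:close} gives the desired game. \qed
\end{proof}

Since profitable deviations increase $\Phi$, every maximal sequence of them in this game ends with the players divided among $d$ different utility levels, whatever the initial partition.

The rankings that we have constructed are far from single-peaked, and this is unavoidable. Call a size $y$ a \textit{peak} if $f(y)>f(y')$ for all $y'\in\{y-1,y+1\}\cap\{1,\ldots,n\}$.

\begin{theorem}
In a strict neutrally anonymous game with $p$ peaks, every Nash stable partition has at most $p+1$ different sizes. For every $p\geq1$, there is such a game in which every Nash stable partition has exactly $p+1$ different sizes.
\end{theorem}

\begin{proof}
Let $z$ be the worst size that occurs in a Nash stable partition. Every other size $y$ that occurs satisfies $f(y)>f(z)\geq f(y+1)$. Thus $y$ is the right endpoint of a maximal interval of sizes that are better than $z$. These intervals are disjoint and each contains a peak, so there are at most $p$ such sizes $y$.

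For the second statement, apply Theorem~\ref{thm:embed} to a room game with one player and $p$ groups. The first group has two rooms of capacity $1$, and each other group is one room of capacity $0$. Every Nash stable partition then has the $p+1$ sizes $o_1,o_1+1,o_2,\ldots,o_p$. The domain of $f$ consists of the size $o_1+1$, the decreasing tail from Lemma~\ref{lem:close}, and $p$ intervals on which $f$ increases, one for each application of Lemma~\ref{lem:merge} (including the one within Lemma~\ref{lem:close}). The tail contains no peak, and $o_1+1$ is not a peak because $o_1$ is the best size. So there are at most $p$ peaks, and by the first statement there are exactly $p$. \qed
\end{proof}

\section{Nash stable partitions with few sizes}

In this section, we prove the upper bound on $\sNS(n)$. In view of Example~\ref{ex:potential}, we cannot rely on maximizing the potential. We use instead an algorithm that reverses the merges of the previous section, treating rooms alike for as long as it can.

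\begin{theorem}\label{thm:upper}
Every neutrally anonymous game with $n$ players has a Nash stable partition whose number $d$ of different sizes satisfies $6^d\leq24d^2n^2$. Such a partition can be computed from the ranking of the sizes in time polynomial in $n$. Consequently,
\[
\sNS(n)\leq2\log_6n+O(\log\log n).
\]
\end{theorem}

\begin{proof}
We may assume that the game is strict, since a partition that is Nash stable after ties are broken is also Nash stable in the original game. We represent partitions by load vectors on $n$ rooms of capacity $n$, each with payoff function $f$. A player who is not alone always has an empty room available, so stable load vectors give Nash stable partitions.

A \textit{box} divides the rooms into groups and assigns to each group $G$ an integer interval $[\ell_G,r_G]\subseteq[0,n]$. We write $[\ell_\alpha,r_\alpha]$ for the interval of the group of room $\alpha$, and put
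\[
X=1+n-\sum_\alpha\ell_\alpha,\qquad Y=1+\sum_\alpha r_\alpha-n.
\]
The box contains a load vector if and only if $X,Y\geq1$, and
\begin{equation}\label{eq:width}
\sum_\alpha(r_\alpha-\ell_\alpha)=X+Y-2.
\end{equation}
A box is \textit{closed} if it contains a load vector and no profitable deviation leads from a load vector in the box to one outside it.

Call a size $y$ \textit{active} in a group $G$ if $\ell_G<y\leq r_G$. Among the sizes active in some group, let $b$ be the best and $a+1$ the worst. Choose a group $G$ in which $b$ is active and a group $H$ in which $a+1$ is active. A deviation between two vectors of the box takes a player from an active size to an active size. In a closed box, therefore, no profitable deviation starts from size $b$ or ends in size $a+1$. It follows that if we raise the lower endpoints of some rooms of $G$ to $b$, and lower the upper endpoints of some rooms of $H$ to $a$, the box remains closed as long as it still contains a load vector.

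\medskip\noindent\textit{The algorithm.}
Start with a single group and the interval $[0,n]$; this box is closed. While some size is active, choose $a,b,G,H$ as above and carry out the first applicable step.
\begin{enumerate}
\item If the interval $[\ell,r]$ of some group satisfies $r-\ell\geq X$, decrease $r$ by one. Failing that, if the interval of some group satisfies $r-\ell\geq Y$, increase $\ell$ by one.
\item If $|G|(b-\ell_G)<X$, replace $\ell_G$ by $b$.
\item If $|H|(r_H-a)<Y$, replace $r_H$ by $a$.
\item Otherwise, write $m=|G|$ and $[\ell,r]=[\ell_G,r_G]$, and let
\[
u=\left\lfloor\frac{X-1}{b-\ell}\right\rfloor,\qquad v=\left\lfloor\frac{Y-1}{r-a}\right\rfloor.
\]
\begin{itemize}
\item If $u+v\geq m$, make a \textit{two-way split} of $G$ into $u$ rooms with interval $[b,r]$ and $m-u$ rooms with interval $[\ell,a]$.
\item If $u+v=m-1$, make a \textit{three-way split} of $G$ into $u$ rooms with interval $[b,r]$, $v$ rooms with interval $[\ell,a]$, and one \textit{spare} room with interval $[\ell,r]$.
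\end{itemize}
\end{enumerate}

Step 1 does not change the set of load vectors in the box, and Steps 2 and 3 keep $X,Y\geq1$. Suppose that Step 4 is reached. Then $G=H$, since otherwise the left-hand side of (\ref{eq:width}) would be at least $|G|(b-\ell_G)+|H|(r_H-a)\geq X+Y$. The failure of Step 1 gives $u,v\geq1$, and the failure of Steps 2 and 3 gives $u,v\leq m-1$. In particular, $m\geq2$. By the choice of $u$ and $v$,
\begin{equation}\label{eq:uv}
X\leq(u+1)(b-\ell),\qquad Y\leq(v+1)(r-a).
\end{equation}
Hence $(u+v+2)(r-\ell)\geq X+Y>m(r-\ell)$, so $u+v\geq m-1$ and one of the two splits applies. Either split subtracts $u(b-\ell)$ from $X$ and at most $v(r-a)$ from $Y$, and so keeps $X,Y\geq1$.

The box is thus closed throughout. The sum in (\ref{eq:width}) starts at $n^2$ and decreases in every step. After at most $n^2$ steps, each interval is a single point and the box consists of one load vector $x$. Since the box is closed, $x$ is stable. The number $d$ of sizes in the resulting partition is at most the number of final groups.

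\medskip\noindent\textit{The effect of a split.}
The vector $x$ lies in every box that the algorithm produces. For each of these boxes, define
\[
P=1+\sum_\alpha(x_\alpha-\ell_\alpha),\qquad Q=1+\sum_\alpha(r_\alpha-x_\alpha),
\]
where the sums omit the rooms that have been made spare so far. Without the omission, these expressions would equal $X$ and $Y$. The quantities $P$ and $Q$ never increase. Their product is $(n+1)(n^2-n+1)$ at the start and $1$ at the end. A spare room forms a group of its own, so it never takes part in a later split. Below, primes denote values just after a split.

In a two-way split, (\ref{eq:uv}) gives $P'\leq X'\leq b-\ell$, and therefore
\[
P=P'+u(b-\ell)\geq(u+1)P'.
\]
Since $Y\leq m(r-a)$, we also have $Q'\leq Y'\leq u(r-a)$, and therefore
\[
Q=Q'+(m-u)(r-a)\geq\frac mu\,Q'.
\]
Thus $PQ\geq\lambda P'Q'$, where
\begin{equation}\label{eq:two}
\lambda=\frac{(u+1)m}{u}=m+1+\frac{m-u}{u}.
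\end{equation}

In a three-way split, let $z$ be the load of the new spare room in $x$. By (\ref{eq:uv}),
\begin{equation}\label{eq:spare}
P'+(z-\ell)\leq X'\leq b-\ell,\qquad Q'+(r-z)\leq Y'\leq r-a.
\end{equation}
Both right-hand sides are at most $r-\ell$, so $r-z\geq P'$ and $z-\ell\geq Q'$. Using (\ref{eq:spare}) once more,
\begin{align*}
P&=P'+(z-\ell)+u(b-\ell)\geq(u+1)(P'+z-\ell)\geq(u+1)(P'+Q'),\\
Q&=Q'+(r-z)+v(r-a)\geq(v+1)(Q'+r-z)\geq(v+1)(P'+Q').
\end{align*}
As $(P'+Q')^2\geq4P'Q'$, we obtain $PQ\geq\lambda P'Q'$, where now
\begin{equation}\label{eq:three}
\lambda=4(u+1)(v+1).
\end{equation}

Call the number $\lambda$ in (\ref{eq:two}) or (\ref{eq:three}) the \textit{weight} of the split. In both cases $\lambda\geq m+1$, and the product of all weights is at most $(n+1)(n^2-n+1)$.

\medskip\noindent\textit{Counting the final groups.}
We claim that if a group is eventually divided into $e$ final groups, then the weights of the splits of this group and its descendants have product at least $6^e/(4e+2)$. For $e=1$ the product is empty and the bound equals $1$. For $e>1$, consider the split of the group itself. Let $i$ and $j$ be the numbers of final groups that arise from the parts with intervals $[\ell,a]$ and $[b,r]$, respectively.

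If the split is two-way, then $e=i+j$. Writing $\delta=j-i$, it suffices by induction to show that
\begin{equation}\label{eq:ind}
\lambda(4e+2)\geq(4i+2)(4j+2)=(2e+2)^2-4\delta^2.
\end{equation}
This holds if $\lambda\geq e+2$, because $(e+2)(4e+2)=(2e+2)^2+2e$. Suppose that $\lambda<e+2$. Since $m\geq e$, equation (\ref{eq:two}) forces $m=e$. Then $u=j$ and $\lambda=e+2-\delta/j$, with $\delta\geq1$. In this case $4e+2<8j$, so
\[
\lambda(4e+2)\geq(2e+2)^2+2e-8\delta.
\]
Now (\ref{eq:ind}) follows from $2e-8\delta+4\delta^2\geq4(\delta-1)^2\geq0$.

If the split is three-way, then $e=i+j+1$ and $\lambda\geq4(i+1)(j+1)$. By induction, it suffices to show that $\lambda(4e+2)\geq6(4i+2)(4j+2)$, which follows from
\[
(i+1)(j+1)(2i+2j+3)\geq3(2i+1)(2j+1).
\]
For $i+j\geq5$, this holds because the right-hand side is less than $12(i+1)(j+1)$. Up to symmetry, the remaining pairs are $(1,1)$, $(1,2)$, $(1,3)$, and $(2,2)$, for which it reads $28\geq27$, $54\geq45$, $88\geq63$, and $99\geq75$. This proves the claim.

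If the algorithm makes no split, then $d=1$ and the theorem holds. Otherwise, the first split divides a group of $n$ rooms and has weight at least $n+1$. Define $i$ and $j$ for this split, so that $d\leq i+j+1$. Applying the claim to its two parts gives
\[
\frac{6^{i+j}}{(2i+2j+2)^2}\leq\frac{6^i}{4i+2}\cdot\frac{6^j}{4j+2}\leq n^2-n+1\leq n^2.
\]
The expression $6^e/(2e+2)^2$ increases with the integer $e\geq0$. Hence $6^{d-1}/(2d)^2\leq n^2$, that is, $6^d\leq24d^2n^2$. Since $d\leq n$, this gives $d=O(\log n)$, and substituting back yields the stated bound on $\sNS(n)$. \qed
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} answer our question for Nash stability up to a constant factor.

\begin{corollary}
We have $\sNS(n)=\Theta(\log n)$. For all sufficiently large $n$,
\[
\sIS(n)<0.38\log_2n\leq\sNS(n)\leq0.78\log_2n<\sC(n).
\]
\end{corollary}

\section{Subset-neutral games with types}

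In this section, we extend the logarithmic bound to populations with several types of identical players.

In a \textit{subset-neutral game} (Suksompong, 2015), each nonempty set $D$ of players has a value $w(D)$, and the utility of player $i$ in a coalition $C$ is $\sum_{i\in D\subseteq C}w(D)$. The proof of Theorem 1 in that paper shows that every maximizer of $\Phi(\pi)=\sum_{C\in\pi}\sum_{\emptyset\neq D\subseteq C}w(D)$ is Nash stable. The proof of its Proposition 2 shows that any utilities of the form $f(|C|)$ arise from values $w(D)$ that depend only on $|D|$.

\begin{definition}
Let $N$ be divided into types $N_1,\ldots,N_q$ of sizes $n_1,\ldots,n_q\geq1$. The \textit{composition} of a coalition $C$ is the vector $(|C\cap N_1|,\ldots,|C\cap N_q|)$. A subset-neutral game \textit{respects the types} if $w(D)$ depends only on the composition of $D$.
\end{definition}

The upper bound in the next theorem is an application of the exchange argument of Eisenbrand and Shmonin (2006). Theorem~\ref{thm:lower} shows that it is tight up to a constant factor.

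\begin{theorem}
Every subset-neutral game that respects the types has a Nash stable partition with at most $\sum_j\log_2(n_j+1)$ different compositions. Conversely, there is an absolute constant $\gamma>0$ such that, for all $n_1,\ldots,n_q$, some game of this kind has at least $\gamma\sum_j\log_2(n_j+1)$ different compositions in every Nash stable partition.
\end{theorem}

\begin{proof}
Among the maximizers of $\Phi$, take one with the least number $d$ of different compositions. If $2^d>\prod_j(n_j+1)$, then two different sets of these compositions have the same sum. Removing their common elements leaves disjoint nonempty sets $I$ and $J$ with the same sum. We may dissolve one coalition of each composition in $I$ and regroup the players into one coalition of each composition in $J$, or do the reverse. The two operations change $\Phi$ by opposite amounts, so by maximality neither changes it. Repeating the first operation until some composition in $I$ disappears contradicts the choice of $d$.

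For the converse, choose for each $j$ a neutrally anonymous game $f_j$ on $N_j$ that requires $\sNS(n_j)$ sizes, and define $w$ on the subsets of $N_j$ so as to represent $f_j$. Give the value $-K$ to every pair of players of different types, and the value $0$ to every larger set containing more than one type. A player of type $j$ in a coalition $C$ then has utility $f_j(|C\cap N_j|)-K|C\setminus N_j|$. For large $K$, every member of a mixed coalition prefers to be alone. A Nash stable partition is therefore a union of Nash stable partitions of the $q$ separate games, and it has at least $\sum_j\sNS(n_j)$ different compositions. Finally, Theorem~\ref{thm:lower} and the trivial bound $\sNS(n)\geq1$ give a constant $\gamma>0$ with $\sNS(n)\geq\gamma\log_2(n+1)$ for all $n\geq1$. \qed
\end{proof}

\end{document}
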